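# A sharp topological barrier for the SORAS domain decomposition preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonazzoli, Claeys, Nataf and Tournier bounded the norm and the field of values of SORAS-preconditioned matrices. We determine how far their bounds can be improved in the limit of generous overlap. Let $s$ be the smallest number of subdomains containing a point, and let $m$ be the smallest multiplicity of an open cover obtained by shrinking the subdomains. We consider Lagrange finite elements for a reaction-convection-diffusion or Helmholtz problem, with fixed polyhedral subdomains and a fixed Lipschitz partition of unity. In the limit of quasi-uniform mesh refinement, worst-case GMRES is no faster than the Chebyshev bound for the condition number $\max\{1,m/s\}$. This holds for every overlap, all transmission conditions, and every coarse correction whose rank is a vanishing fraction of the number of unknowns. For coercive problems with Robin conditions and generous overlap, a suitable partition of unity approaches this bound. For the usual decompositions into small subdomains in dimension $d$, the barrier is $d+1$. For these decompositions, coercive problems, Robin conditions and linear elements, we also treat arbitrary partition of unity matrices: they cannot break the barrier in dimension two, but they can in dimension three.

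**Keywords.** Domain decomposition · preconditioners · lower bounds · field of values · partition of unity · covering dimension

**Mathematics Subject Classification.** 65N55 · 65F08 · 65F10 · 54F45

## 1 Introduction

For non-self-adjoint or indefinite systems, GMRES estimates are commonly derived from two numbers: the norm of the preconditioned matrix $T$, and the distance $\mu(T)$ from its field of values to the origin. The SORAS (*Symmetrized Optimized Restricted Additive Schwarz*) preconditioner [12, 10] was analyzed in this way by Graham, Spence and Zou [8] for the Helmholtz equation. Bonazzoli, Claeys, Nataf and Tournier [1] extended the analysis to generic problems.

For the reaction-convection-diffusion equation, the error terms in [1] disappear as the overlap becomes generous. What remains is
$$\mu(T)\ge 1/\Lambda_0,\qquad \|T\|\le 2\sqrt{\Lambda_0\Lambda_1},$$
where $\Lambda_0$ counts the neighbors of a subdomain and $\Lambda_1$ is the largest number of subdomains sharing a point. It is suggested in [1] that a coarse space could improve the first bound. One can also tune the transmission conditions and the partition of unity. The influence of the latter was examined in [6, 2].

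Here we show that these improvements have a common limit, and we compute it for every decomposition. It involves two integers $m$ and $s$ that depend only on the cover. When $s<m$ and the partition of unity is Lipschitz, mesh refinement forces
$$\mu(T)\le 1/m+o(1),\qquad \|T\|\ge 1/s-o(1).$$
The obstruction affects GMRES itself: we prove a lower bound on its worst-case residuals, with an error term explicit in the mesh size. The transmission conditions may be nonlocal and need no stability estimate, and a coarse correction of rank $o(n)$ is allowed, where $n$ is the number of unknowns. Conversely, in the coercive setting of [1] we construct partitions of unity that approach all these bounds as the overlap becomes generous.

For small subdomains, the Lebesgue covering theorem gives $m=d+1$. Among such decompositions with a given $\Lambda_1$, the best limiting value of $\|T\|/\mu(T)$ is exactly
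$$\max\Bigl\{1,\frac{d+1}{\Lambda_1-d}\Bigr\}.$$
In particular, this ratio can approach one only if some point lies in at least $2d+1$ subdomains.

The abstract theory of [1] also allows partition of unity matrices with no regularity. We study these for linear elements, coercive problems, Robin conditions and the usual decompositions. In two dimensions the barrier $3$ persists. In three dimensions, we give an example in which point singularities bring the ratio below $4$.

Earlier lower bounds for Schwarz methods concern the growth of condition numbers with the discretization parameters [3], or the failure of field-of-values estimates in the Euclidean norm [5]. Spectral symbols of additive and multiplicative Schwarz preconditioners are studied in [7]. The closeness of SORAS to multiplication by the sum of the squared partition of unity functions is implicit in [8, 1]. To our knowledge, the resulting extremal problem and the GMRES lower bounds have not been treated before. The classical tools that we borrow are credited where they appear.

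Section 2 fixes the notation. Section 3 solves the extremal problem and gives an algebraic criterion for slow convergence of GMRES. Section 4 verifies the criterion for finite elements, proves sharpness, treats irregular partitions of unity, and summarizes the constants.

## 2 Setting

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz polyhedron. A *decomposition* is a cover of $\overline\Omega$ by relatively open sets $\Omega_1,\dots,\Omega_N$. Whenever a mesh is present, these are polyhedra whose closures are unions of elements. The *multiplicity* of a cover is the largest number of its members with a common point. We use three integers:

- $\Lambda_1$, the multiplicity of the decomposition;
- $s$, the smallest number of subdomains containing a point of $\overline\Omega$;
- $m$, the smallest multiplicity of an open cover $V_1,\dots,V_N$ of $\overline\Omega$ with $V_j\subset\Omega_j$.

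Usually some point is not overlapped, so that $s=1$. The number $m-1$ is a standard invariant of covers; see e.g. [13]. Any finite open refinement of the decomposition has multiplicity at least $m$, since we can assign each of its members to a subdomain containing it and merge those with the same assignment.

We call the decomposition *full-dimensional* if $\Omega$ contains a closed cube such that no $\overline\Omega_j$ meets two opposite faces. This holds as soon as the subdomains are small enough.

A *partition of unity* is a vector $\chi=(\chi_1,\dots,\chi_N)$ of continuous non-negative functions with sum $1$, such that $\chi_j=0$ outside $\Omega_j$. Set
$$\sigma=|\chi|^2=\sum_j\chi_j^2,\qquad \sigma_-=\min_{\overline\Omega}\sigma,\qquad\sigma_+=\max_{\overline\Omega}\sigma .$$

Let $A$ be the $n\times n$ system matrix, $R_j$ the restriction to the nodes in $\overline\Omega_j$, and $D_j$ the diagonal matrix of the nodal values of $\chi_j$. Given invertible local matrices $B_j$, the SORAS-preconditioned matrix is
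$$T=\sum_{j=1}^N R_j^TD_jB_j^{-1}D_jR_j\,A .\tag{2.1}$$
We also write $E_j=R_j^TD_jR_j$ and $S=\sum_jE_j^2$.

The Hermitian product and its norm are $(\cdot,\cdot)$ and $|\cdot|$. For a Hermitian positive definite matrix $F$, let $(v,w)_F=(Fv,w)$, and denote the associated vector and operator norms by $\|\cdot\|$. Define
$$\mu(T)=\min_{\|v\|=1}|(v,Tv)_F|,\qquad
\operatorname{res}_k(T)=\max_{\|v\|=1}\ \min_{\deg p\le k,\ p(0)=1}\|p(T)v\| .$$
The second quantity is the worst relative residual of weighted GMRES after $k\ge1$ steps. The Chebyshev bound for a condition number $\kappa\ge1$ is
$$\gamma_k(\kappa)=\frac{2q^k}{1+q^{2k}},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

## 3 General theory

### 3.1 The best partition of unity

**Theorem 3.1.** *For every decomposition the following hold.*

*(i) Every partition of unity satisfies $\sigma_-\le1/m$ and $\sigma_+\ge1/s$.*

*(ii) For every $\lambda>1/s$ there is a Lipschitz partition of unity with $\min\{1/m,\lambda\}\le\sigma\le\lambda$. Consequently*
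$$\boxed{\ \inf_\chi\frac{\sigma_+}{\sigma_-}=\kappa_*:=\max\Bigl\{1,\frac ms\Bigr\}.\ }\tag{3.1}$$

*(iii) We have $m+s\le\Lambda_1+1$ and $m\le d+1$. If the decomposition is full-dimensional, then $m=d+1$, and hence*
$$\boxed{\ \kappa_*\ge\max\Bigl\{1,\frac{d+1}{\Lambda_1-d}\Bigr\}.\ }\tag{3.2}$$

*Moreover, for each $\Lambda_1\ge d+1$, equality holds in (3.2) for some decomposition of the unit cube into arbitrarily small polyhedra.*

*Proof.* We use a classical refinement, attributed to Milnor in [14, Lemma 2.4]. For a partition of unity $\chi$ and a nonempty set $J\subset\{1,\dots,N\}$, let
$$U_J=\Bigl\{x:\ \min_{j\in J}\chi_j(x)>\max_{j\notin J}\chi_j(x)\Bigr\},$$
where an empty maximum is $0$. This set is open and lies in $\Omega_j$ for each $j\in J$. Distinct sets $J$ of the same cardinality give disjoint sets $U_J$. Therefore:

> $(*)$ If $\overline\Omega$ is covered by sets $U_J$ for which $\#J$ takes at most $r$ values, then $m\le r$.

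(i) Suppose that $\sigma>1/m$ everywhere. At each point $x$ we have $\max_j\chi_j(x)\ge\sigma(x)>1/m$. The set $J$ of maximizing indices thus has at most $m-1$ elements, and $x\in U_J$. This contradicts $(*)$. At a point lying in exactly $s$ subdomains, the Cauchy–Schwarz inequality gives $\sigma\ge1/s$.

(ii) For a relatively open set $V$, let $d_V$ be the distance to $\overline\Omega\setminus V$, with $d_V=1$ if this set is empty. Take a cover $(V_j)$ realizing $m$ and set $\phi_j=d_{V_j}/\sum_id_{V_i}$. This is a Lipschitz partition of unity with at most $m$ nonzero components at each point, so $|\phi|^2\ge1/m$.

The $s$-th largest of the numbers $d_{\Omega_j}(x)$ is continuous and positive. Let $t_0>0$ be its minimum, and set
$$f_j=\min\{1,d_{\Omega_j}/t_0\},\qquad \psi_j=f_j\Big/\sum_if_i .$$
Since $\sum_if_i\ge s$, this Lipschitz partition of unity satisfies $|\psi|^2\le\max_j\psi_j\le1/s$.

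We now move from $\psi$ towards $\phi$, stopping if the squared norm reaches $\lambda$. Put $w=\phi-\psi$ and $g=\lambda-|\psi|^2\ge\lambda-1/s$, and define
$$u=\frac{\psi\cdot w+\sqrt{(\psi\cdot w)^2+g|w|^2}}{g},\qquad
\chi=\psi+\frac{w}{\max\{1,u\}} .$$
The square root is the norm of the Lipschitz vector $(\psi\cdot w,\sqrt g\,w)$, so $\chi$ is Lipschitz. It is a partition of unity, being a pointwise convex combination of $\psi$ and $\phi$. If $w\ne0$, then $1/u$ is the unique positive root $t$ of $|\psi+tw|^2=\lambda$. Hence $|\chi|^2=\min\{|\phi|^2,\lambda\}$, as required. Letting $\lambda\downarrow1/s$ and using (i) gives (3.1).

(iii) Take $\chi_j=d_{\Omega_j}/\sum_id_{\Omega_i}$. Each $x$ belongs to $U_J$ with $J=\{j:x\in\Omega_j\}$, and $s\le\#J\le\Lambda_1$. By $(*)$, $m\le\Lambda_1-s+1$.

The other two claims follow from classical facts [11, Chapters IV–V]. First, every finite open cover of a compact subset of $\mathbb R^d$ has a finite open refinement of multiplicity at most $d+1$. Second, by the Lebesgue covering theorem, a finite open cover of a closed $d$-cube has multiplicity at least $d+1$ if none of its members meets two opposite faces.

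For the last assertion, fix an integer $t\ge1$ and a triangulation of the unit cube with small simplices and hat functions $\zeta_z$. Consider the subdomains
$$\{\zeta_z>(i-1)/t\},\qquad i=1,\dots,t .$$
A point $x$ lies in $\sum_z\lceil t\zeta_z(x)\rceil$ of them. This number is between $t$ and $t+d$, because at most $d+1$ hat functions are nonzero at $x$. By (iii),
$$d+1+t\le m+s\le\Lambda_1+1\le d+1+t,$$
so $s=t$ and $\Lambda_1=d+t$. ∎

### 3.2 A criterion for slow convergence of GMRES

The next theorem adapts the classical construction of an extremal residual for Hermitian matrices [9]. It assumes neither normality of $T$ nor any bound on its norm.

**Theorem 3.2.** *Let $0<\lambda_-<\lambda_+$, $\kappa=\lambda_+/\lambda_-$, $L=\lambda_+-\lambda_-$, $k\ge1$, and*
$$\lambda_i=\frac{\lambda_++\lambda_-}2+\frac L2\cos\frac{i\pi}k,\qquad i=0,\dots,k .$$
*Let $T$ be any $n\times n$ matrix. Suppose that there are pairwise $F$-orthogonal subspaces $X_0,\dots,X_k$ and linear maps $T_i:X_i\to X_i$ such that*
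$$\|T_i-\lambda_iI\|\le\varepsilon,\tag{3.3}$$
$$k\operatorname{rank}(T|_{X_i}-T_i)<\dim X_i .\tag{3.4}$$
*Then $\mu(T)\le\lambda_-+\varepsilon$, $\|T\|\ge\lambda_+-\varepsilon$, and*
$$\boxed{\ \operatorname{res}_k(T)\ge\Bigl(1-\frac{6\sqrt\kappa\,k^{5/2}\varepsilon}{L}\Bigr)\gamma_k(\kappa).\ }\tag{3.5}$$

*Proof.* By (3.4), there is a unit vector $v_i\in X_i$ with $(T-T_i)T_i^rv_i=0$ for $0\le r<k$. By induction,
$$p(T)v_i=p(T_i)v_i\qquad\text{whenever }\deg p\le k.\tag{3.6}$$
In particular $\|Tv_i-\lambda_iv_i\|\le\varepsilon$. Taking $i=k$ and $i=0$ proves the first two claims.

Let $b_0=b_k=1/2$ and $b_i=1$ otherwise, so that $\sum_i b_i=k$. The barycentric weights of the points $\lambda_i$ are proportional to $(-1)^ib_i$. Their Lagrange polynomials $\pi_i$ therefore have values $\pi_i(0)$ proportional to $(-1)^ib_i/\lambda_i$. The Chebyshev polynomial of degree $k$ on $[\lambda_-,\lambda_+]$ equals $(-1)^i$ at $\lambda_i$ and has modulus $1/\gamma_k(\kappa)$ at $0$. Interpolating it gives $\sum_i|\pi_i(0)|=1/\gamma_k(\kappa)$. Thus the weights $w_i=\gamma_k(\kappa)|\pi_i(0)|$ satisfy
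$$\sum_iw_i=1,\qquad w_i\ge\frac{b_i}{k\kappa}.$$

Take the unit vector $v=\sum_i\sqrt{w_i}\,v_i$. Let $\deg p\le k$ with $p(0)=1$, and set $P=(\sum_iw_i|p(\lambda_i)|^2)^{1/2}$. From $1=\sum_i\pi_i(0)p(\lambda_i)$ we obtain
$$\gamma_k(\kappa)\le\sum_iw_i|p(\lambda_i)|\le P.\tag{3.7}$$

Write the Chebyshev coefficients of $p$ on $[\lambda_-,\lambda_+]$ as $b_rc_r$, $0\le r\le k$. Discrete orthogonality gives $k\sum_rb_r|c_r|^2=2\sum_ib_i|p(\lambda_i)|^2$. Hence the maximum norm on this interval satisfies
$$\|p\|_\infty\le\sum_rb_r|c_r|\le\Bigl(2\sum_ib_i|p(\lambda_i)|^2\Bigr)^{1/2}\le\sqrt{2k\kappa}\,P .$$

We may assume $2k^2\varepsilon/L\le1$, since otherwise (3.5) is trivial. Markov's inequality [15] gives $\|p^{(r)}\|_\infty\le(2k^2/L)^r\|p\|_\infty$. By Taylor expansion at $\lambda_i$ and (3.3),
$$\|p(T_i)-p(\lambda_i)I\|\le\bigl(e^{2k^2\varepsilon/L}-1\bigr)\|p\|_\infty\le\frac{4k^2\varepsilon}{L}\sqrt{2k\kappa}\,P .$$
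Finally, (3.6) and orthogonality imply
$$\|p(T)v\|\ge P-\max_i\|p(T_i)-p(\lambda_i)I\| .$$
Together with (3.7) and $4\sqrt2<6$, this proves (3.5). ∎

## 4 The reaction-convection-diffusion equation

We use the form of [1, §4], on functions vanishing on a possibly empty part $\Gamma_D$ of the boundary:
$$a(u,v)=\int_\Omega\Bigl(\tilde c\,u\bar v+\tfrac12(\mathbf a\cdot\nabla u)\bar v-\tfrac12u\,\mathbf a\cdot\nabla\bar v+\nu\nabla u\cdot\nabla\bar v\Bigr)+\int_{\partial\Omega\setminus\Gamma_D}\alpha u\bar v .$$
All coefficients are bounded, $\mathbf a$ is real, and $0<\nu_-\le\nu\le\nu_+$. We allow $\tilde c$ and $\alpha$ to be complex, which includes the Helmholtz equation. The matrix $F$ represents the norm
$$\|v\|^2=\int_\Omega\bigl(c|v|^2+\nu|\nabla v|^2\bigr),\qquad 0<c_-\le c\le c_+ ,$$
and $\|v\|_\omega$ denotes the same norm on a subset $\omega$. Fix a length $\ell>0$ such that
$$\|\mathbf a\|_\infty\le\nu_-/\ell,\qquad \max\{\|\tilde c\|_\infty,c_+\}\le\nu_-/\ell^2 .$$

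We discretize with Lagrange elements of fixed degree on a shape-regular, quasi-uniform simplicial mesh of maximal diameter $h$. Finite element functions are identified with their nodal vectors. Thus $E_jv=\Pi^h(\chi_jv)$ and $Sv=\Pi^h(\sigma v)$, where $\Pi^h$ is nodal interpolation.

**Assumption 4.1.** There are $\delta>0$ and $\beta\in(0,1)$ such that:

(a) $|\chi_j(x)-\chi_j(y)|\le|x-y|/\delta$ for all $j,x,y$;

(b) every ball of radius $\varrho\le\delta$ centered in $\overline\Omega$ contains a ball of radius $\beta\varrho$ that lies in $\Omega$ and meets no $\partial\Omega_j$;

(c) $B_j$ is invertible, and differs from $R_jAR_j^T$ only in entries whose two nodes lie on $\partial\Omega_j$.

As in [1], $\delta$ plays the role of the overlap. Condition (a) implies that $\sigma$ is $(2/\delta)$-Lipschitz. Condition (b) holds, with some $\beta$, for every fixed polyhedral decomposition. Condition (c) allows arbitrary transmission conditions, including exact discrete Dirichlet-to-Neumann maps.

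Unless stated otherwise, $C$ depends only on $d$, the polynomial degree, the mesh regularity, $\nu_+/\nu_-$, $\Lambda_1$ and $\beta$.

### 4.1 Estimates for the assumptions of Theorem 3.2

Choose a vertex of each element $\tau$, and write $g_\tau$ for the value of a function $g$ there.

**Lemma 4.2.** *If $|g-g_\tau|\le\eta$ on $\tau$ and $v$ is a finite element function, then $e_v=\Pi^h(gv)-g_\tau v$ satisfies*
$$\|e_v\|_{L^2(\tau)}+h\|\nabla e_v\|_{L^2(\tau)}\le C\eta\|v\|_{L^2(\tau)} .$$

*Proof.* At each node of $\tau$ we have $|e_v|\le\eta|v|$. Equivalence of norms on the reference element bounds the first term, and an inverse inequality bounds the second. ∎

The next lemma removes the transmission conditions from the problem. It selects data whose local solutions never reach an interface.

**Lemma 4.3.** *Assume (c). Let $Q\subset\Omega$ be an open ball with center $y$ and radius $\varrho$ that meets no $\partial\Omega_j$. Suppose that (a) holds on $Q$ and that $4h\le\varrho\le\min\{\delta,\ell/4\}$. Then there are a space $X$ of finite element functions supported in $Q$ and a linear map $T_Q:X\to X$ with*
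$$\dim X\ge C^{-1}(\varrho/h)^d,\qquad
\operatorname{rank}(T|_X-T_Q)\le C(\varrho/h)^{d-1},\qquad
\|T_Q-\sigma(y)I\|\le C\varrho/\delta .$$

*Proof.* Let $X$ be spanned by the basis functions whose nodes satisfy $|x-y|<\varrho-2h$. Call the nodes with $\varrho-2h\le|x-y|<\varrho-h$ *shell nodes*. Quasi-uniformity gives the bound on $\dim X$, and shows that there are at most $C(\varrho/h)^{d-1}$ shell nodes.

For $z\in H^1_0(Q)$ we have $\|z\|_{L^2}\le2\varrho\|\nabla z\|_{L^2}$. Since $\varrho\le\ell/4$, the norms $\|z\|$ and $\nu_-^{1/2}\|\nabla z\|_{L^2}$ are equivalent on this space, and
$$|a(z,z')|\le C\|z\|\|z'\|,\qquad\operatorname{Re}a(z,z)\ge\tfrac12\|z\|^2 .\tag{4.1}$$

Let $J=\{j:Q\subset\Omega_j\}$, so that $\#J\le\Lambda_1$. The other subdomains do not meet $Q$. For $j\in J$, the matrix $E_j$ maps $X$ into itself. On each element,
$$E_jz-\chi_j(y)z=(\chi_{j,\tau}-\chi_j(y))z+e_z .$$
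Lemma 4.2 with $\eta=h/\delta$ and the Poincaré inequality therefore give
$$\|E_jz-\chi_j(y)z\|\le C(\varrho/\delta)\|z\|,\qquad z\in X.\tag{4.2}$$

Define $W_j:X\to X$ by
$$a(W_jv,z)=a(v,E_jz)\qquad\text{for all }z\in X .$$
Then $a(W_jv-\chi_j(y)v,z)=a(v,E_jz-\chi_j(y)z)$, so $\|W_j-\chi_j(y)I\|\le C\varrho/\delta$ by (4.1) and (4.2). Hence $T_Q=\sum_{j\in J}E_jW_j$ satisfies the last estimate of the lemma.

It remains to bound the rank. For $v\in X$ and $j\in J$, the vector $AW_jv-E_jAv$ vanishes at the nodes of $X$, by the definition of $W_j$. It also vanishes at distance at least $\varrho-h$ from $y$, by locality of $A$. Requiring it to vanish at the shell nodes, for all $j\in J$, imposes at most $C(\varrho/h)^{d-1}$ linear conditions on $v$. Under these conditions, (c) gives
$$B_jR_jW_jv=R_jAW_jv=D_jR_jAv .$$
The $j$-th term of $Tv$ in (2.1) is then $E_jW_jv$. For $j\notin J$ we have $R_jAv=0$. Thus $Tv=T_Qv$ on a subspace of the stated codimension. ∎

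We can now prove the main lower bound.

**Theorem 4.4.** *Suppose that Assumption 4.1 holds and that $s<m$. Let $\widetilde T$ be any matrix with $\operatorname{rank}(\widetilde T-T)\le n_0$. For $k\ge1$, set $h_k=(k+(kn_0)^{1/d})h$. If $Ch_k\le\min\{\ell,\delta/k^2\}$, then*
$$\mu(\widetilde T)\le\frac1m+C\frac{h_k}\delta,\qquad\|\widetilde T\|\ge\frac1s-C\frac{h_k}\delta,\tag{4.3}$$
$$\boxed{\ \operatorname{res}_k(\widetilde T)\ge\Bigl(1-Ck^{5/2}\frac{h_k}\delta\Bigr)\gamma_k\Bigl(\frac ms\Bigr).\ }\tag{4.4}$$
*In particular, if the problem, decomposition and partition of unity are fixed and $n_0=o(n)$, then $\liminf_{h\to0}\operatorname{res}_k(\widetilde T)\ge\gamma_k(m/s)$ for every $k$.*

*Proof.* Use the points $\lambda_i$ of Theorem 3.2 for the interval $[1/m,1/s]$. Since $s<m\le d+1$, we have $\kappa\le d+1$ and $L\ge1/(d(d+1))$. By Theorem 3.1(i) and connectedness, there are points $x_i$ with $\sigma(x_i)=\lambda_i$. Distinct $\lambda_i$ differ by at least $L\sin^2(\pi/2k)\ge L/k^2$. The $x_i$ are therefore at mutual distance at least $\delta L/(2k^2)$.

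Put $\varrho=C_1h_k$. For a sufficiently large constant $C_1\ge4$, the constants of Lemma 4.3 satisfy
$$C^{-1}(\varrho/h)^d>k\bigl(C(\varrho/h)^{d-1}+n_0\bigr).\tag{4.5}$$
With a large enough constant in the hypothesis on $h_k$, we have $\varrho/\beta\le\min\{\delta,\ell/4\}$, and the balls of radius $\varrho/\beta$ about the $x_i$ are disjoint.

By (b), the $i$-th of these balls contains a ball $Q_i$ of radius $\varrho$ to which Lemma 4.3 applies. At its center, $\sigma$ differs from $\lambda_i$ by at most $2\varrho/(\beta\delta)$. The resulting spaces $X_i$ have disjoint supports and so are orthogonal. Condition (3.3) holds with $\varepsilon=Ch_k/\delta$, and (4.5) gives (3.4) for $\widetilde T$. Theorem 3.2 yields (4.3) and (4.4). Finally, $n\asymp h^{-d}$, so $n_0=o(n)$ implies $h_k\to0$. ∎

**Remark 4.5.** Additive, deflated and balanced corrections with a coarse space of dimension $n_c$ are covered by $n_0=2n_c$. The obstruction comes from the symmetrization. Indeed, the vector $v$ constructed above satisfies $B_jR_jv=R_jAv$ for every $j$, so the ORAS matrix $\sum_jR_j^TD_jB_j^{-1}R_jA$ maps it to itself.

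**Remark 4.6.** For invertible $A$, Euclidean GMRES with right preconditioning corresponds to $F=A^*A$. The spaces $X_i$ remain orthogonal in this product. For nonzero $v\in X_i$,
$$C^{-1}\varrho^{-1}\le\frac{|Av|}{\nu_-^{1/2}h^{d/2}\|v\|}\le Ch^{-1},$$
where $\|v\|$ is still the energy norm. The left inequality follows from $\|v\|^2\le2|Av||v|$ and the Poincaré inequality. The right one follows by testing $a(v,\cdot)$ with the function whose nodal vector is $Av$. Hence (4.4) also holds for this version of GMRES, with $h_k^2/h$ replacing $h_k$ in the error term.

### 4.2 Sharpness for generous overlap

By the *coercive Robin case* we mean the setting of [1, §4]. There $\tilde c=c$ and $0\le\alpha\le\alpha_+$, and $B_j$ represents the form $a_j$ obtained from $a$ by replacing $\Omega$ with $\Omega_j$. In this case [1] establishes
$$\operatorname{Re}a_j(v,v)\ge\|v\|_{\Omega_j}^2,\qquad D_jR_jA=D_jB_jR_j ,\tag{4.6}$$
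and the same coercivity bound for $a$. We measure the overlap by
$$\vartheta=\frac1\delta\Bigl(h+\sqrt{\frac{\nu_+}{c_-}}+\frac{\|\mathbf a\|_\infty+\alpha_+}{c_-}\Bigr),$$
so that generous overlap means small $\vartheta$. The following proof uses the commutator argument of [8, 1], keeping its leading term exact.

**Theorem 4.7.** *In the coercive Robin case, assume (a) and $\vartheta\le1$. Then*
$$\mu(T)\ge\sigma_--C\vartheta,\qquad\|T\|\le\sigma_++C\vartheta,\qquad
\operatorname{res}_k(T)\le\gamma_k(\sigma_+/\sigma_-)+C_k\vartheta .$$
*The constants may also depend on $c_+/c_-$, and $C_k$ on $k$.*

*Proof.* For $g=\chi_j$ or $g=\sigma$, Lemma 4.2 gives $\|e_v\|_\tau\le C\vartheta\|v\|_\tau$. In particular, $D_j$ is uniformly bounded in the norm $\|\cdot\|_{\Omega_j}$.

Split $a_j$ into element contributions $a_{j,\tau}$, and let $[D_j,B_j]=D_jB_j-B_jD_j$. The terms containing $\chi_{j,\tau}$ cancel, which leaves
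$$([D_j,B_j]v,w)=\sum_\tau\bigl(a_{j,\tau}(v,e_w)-a_{j,\tau}(e_v,w)\bigr).$$
The reaction and diffusion terms are bounded by $C\vartheta\|v\|_\tau\|w\|_\tau$. By inverse and discrete trace inequalities, the convection and boundary terms are bounded by
$$C(\|\mathbf a\|_\infty+\alpha_+)\delta^{-1}\|v\|_{L^2(\tau)}\|w\|_{L^2(\tau)}\le C\vartheta\|v\|_\tau\|w\|_\tau .$$
By coercivity, $B_j^{-1}[D_j,B_j]$ has local norm at most $C\vartheta$. The identity in (4.6) gives
$$T-S=\sum_jR_j^TD_jB_j^{-1}[D_j,B_j]R_j .$$
Each element belongs to at most $\Lambda_1$ subdomains, so $\|T-S\|\le C\vartheta$.

Let $S_0$ be the $F$-self-adjoint matrix with quadratic form $\sum_\tau\sigma_\tau\|v\|_\tau^2$. Its spectrum lies in $[\sigma_-,\sigma_+]$. The estimate for $g=\sigma$ gives $\|S-S_0\|\le C\vartheta$. Hence $\|T-S_0\|\le C\vartheta$, which proves the first two bounds.

For the third, take the Chebyshev polynomial $p$ of $[\sigma_-,\sigma_+]$ normalized by $p(0)=1$, or $p(z)=(1-z/\sigma_-)^k$ if the interval is a point. Then $\|p(S_0)\|\le\gamma_k(\sigma_+/\sigma_-)$. The roots of $p$ lie in $[1/\Lambda_1,1]$, so $\|p(T)-p(S_0)\|\le C_k\vartheta$. ∎

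Choose the partition of unity of Theorem 3.1(ii), let $\vartheta\to0$ with bounded coefficient contrasts, and then let $\lambda\downarrow1/s$. If $s<m$, this shows that none of the constants $1/m$, $1/s$ and $\gamma_k(m/s)$ in Theorem 4.4 can be improved. If $s\ge m$, it gives $\|T\|/\mu(T)\to1$. Thus $\kappa_*$ is the exact barrier for every polyhedral decomposition.

### 4.3 Partitions of unity without regularity

We now consider *algebraic* partitions of unity. These are arbitrary non-negative diagonal matrices $D_j$, vanishing at nodes outside $\Omega_j$, with $\sum_jE_j=I$. They may be chosen afresh on every mesh. In this subsection the elements are linear, the decomposition is fixed, and constants may depend on the decomposition.

**Theorem 4.8.** *Let $d\ge2$ and fix a problem in the coercive Robin case. Suppose that the decomposition is full-dimensional and that some ball in $\Omega$ meets only one subdomain. Then every family of algebraic partitions of unity satisfies*
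$$\liminf_{h\to0}\ \|T\|/\mu(T)\ge3 .$$
*If $\|T\|$ stays bounded, then also $\liminf_{h\to0}\operatorname{res}_k(T)\ge\gamma_k(3)$ for every $k$.*

*Proof.* Here constants may depend on the problem. A basis function supported well inside the ball satisfies $Tv=v$. Hence $\mu(T)\le1\le\|T\|$ for small $h$, and it suffices to consider sequences $h\to0$ along which $\|T\|$ is bounded. We may pass to subsequences.

*Step 1: an $H^1$ bound.* Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|$. Given $f$, set $v=A^{-1}f$ and $w_j=B_j^{-1}D_jR_jf$. Coercivity gives $\|v\|\le\|f\|_*$ and
$$\sum_j\|w_j\|_{\Omega_j}^2\le\operatorname{Re}\sum_j(B_jw_j,w_j)=\operatorname{Re}(f,Tv)\le\|T\|\,\|f\|_*^2 .$$
By continuity of $a_j$,
$$|(f,E_jz)|=|a_j(w_j,z)|\le C\|f\|_*\|z\| .$$
Thus the $E_j$ are uniformly bounded.

Shrinking the ball if necessary, choose a connected Lipschitz domain $\Omega'\Subset\Omega$ containing both the ball and the cube from the definition of full-dimensionality. Apply $E_j$ to the interpolant of a smooth cutoff, compactly supported in $\Omega$ and equal to $1$ near $\overline{\Omega'}$. It follows that the piecewise linear functions $\chi_j^h$ with nodal values given by $D_j$ are bounded in $H^1$ near $\overline{\Omega'}$.

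Along a subsequence, $\chi^h$ converges in $L^2(\Omega')$ to some $\chi\in H^1(\Omega')^N$. Almost everywhere, the $\chi_j$ are non-negative, sum to $1$, and vanish outside $\overline\Omega_j$. Put $\sigma=|\chi|^2$.

*Step 2: $\operatorname{ess\,inf}\sigma\le1/3$.* We use the averaging argument familiar from degree theory for Sobolev maps [4]. Suppose that $\sigma\ge1/3+\varepsilon$ almost everywhere. By Fubini's theorem, there is a plane through the cube, parallel to a two-dimensional face, on which $\chi$ is $H^1$ and retains these almost-everywhere properties.

Let $\chi^t(x)$ be the mean of $\chi$ over the disk $\Delta$ of radius $t$ about $x$ in this plane. For small $t$, this is a continuous partition of unity on the square section of the cube, and no set $\{\chi_j^t>0\}$ meets two opposite sides. The Lebesgue covering theorem and Theorem 3.1(i) give a point $x$ with $|\chi^t(x)|^2\le1/3$. At that point, the two-dimensional Poincaré inequality yields
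$$\varepsilon\le\frac1{|\Delta|}\int_\Delta\sigma-|\chi^t(x)|^2=\frac1{|\Delta|}\int_\Delta|\chi-\chi^t(x)|^2\le C\int_\Delta|\nabla\chi|^2 .$$
The last integral tends to zero with $t$, uniformly in $x$. This is a contradiction.

*Step 3: choice of the balls.* The essential range of an $H^1$ function on a connected domain is an interval. Since $\sigma=1$ on a ball, its essential range contains $[1/3,1]$.

Fix $k$ and $\varepsilon\in(0,1)$. Take the points $\lambda_i$ of Theorem 3.2 for $[1/3,1]$, and put $\varrho=C_1kh$ as in (4.5) with $n_0=0$. Each set $\{|\sigma-\lambda_i|<\varepsilon\}$ has positive measure, and $|\chi^h|^2\to\sigma$ in measure.

By Step 1, the elements meeting $\Omega'$ on which $|\nabla\chi^h|>\varepsilon/\varrho$ have total volume at most $C\varrho^2/\varepsilon^2$. Their $\varrho$-neighborhood has volume at most $Ck^d\varrho^2/\varepsilon^2$, which tends to zero. So does the volume of the $\varrho$-neighborhood of $\partial\Omega'\cup\bigcup_j\partial\Omega_j$.

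For small $h$ we can therefore choose disjoint balls $Q_i\subset\Omega'$ of radius $\varrho$, avoiding these elements and boundaries, whose centers $y_i$ satisfy $\bigl||\chi^h(y_i)|^2-\lambda_i\bigr|\le2\varepsilon$. Lemma 4.3 applies on each with $\delta=\varrho/\varepsilon$. Hence Theorem 3.2 applies with error $C\varepsilon$. Since $\varepsilon$ is arbitrary, both claims follow. ∎

For $d=2$, this is the barrier $m/s=3$ of Theorem 4.4. For $d=3$, the value $3$ cannot be replaced by $m/s=4$.

**Theorem 4.9.** *For $d=3$, there are a self-adjoint problem and a decomposition satisfying the hypotheses of Theorem 4.8, a number $\kappa_0<4$, and algebraic partitions of unity such that, for all small $h$ and all $k$,*
$$\|T\|/\mu(T)\le\kappa_0,\qquad\operatorname{res}_k(T)\le\gamma_k(\kappa_0).$$

*Proof.* On the unit cube take $\tilde c=c=1$, $\mathbf a=0$, $\alpha=0$, $\Gamma_D=\emptyset$, and a constant $\nu\le1$. Assume $h^2\le\nu$. Fix a coarse triangulation with small tetrahedra and hat functions $\zeta_j$, and define
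$$\Omega_j=\{\zeta_j>1/8\},\qquad\phi_j=\frac{(\zeta_j-1/8)_+}{\sum_i(\zeta_i-1/8)_+}.$$
This decomposition satisfies the hypotheses of Theorem 4.8, with $m=\Lambda_1=4$. The fine meshes are chosen to resolve both the subdomains and the coarse triangulation.

*The partition of unity.* On a coarse tetrahedron, keep the four relevant components and write $\xi=\phi-(\frac14,\frac14,\frac14,\frac14)$. The set $\{|\xi|<1/4\}$ is an ellipsoid centered at the barycenter, and $\xi$ maps it affinely onto a three-dimensional ball. Let $G$ be the union of these ellipsoids. For $0<t\le1/8$, set
$$\chi=\phi+(t-|\xi|)_+\frac{\xi}{|\xi|}.$$
At a barycenter, interpret $\xi/|\xi|$ as any unit vector with zero sum. The nodal values of $\chi$ form an algebraic partition of unity, and
$$\sigma=\max\{|\phi|^2,\tfrac14+t^2\}.$$
Thus $\sigma$ is Lipschitz uniformly in $t$, although $\chi$ is discontinuous. Below, $C$ is independent of $t$, $\nu$ and $h$.

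The inequality $\bigl|\xi/|\xi|-\xi'/|\xi'|\bigr|\le2|\xi-\xi'|/|\xi|$ shows that the oscillation of $\chi$ on an element $\tau$ is at most $Ch(1+t/|\xi(x)|)$, for every $x\in\tau$. For $g=\chi_j$, Lemma 4.2 then gives
$$\|e_v\|_\tau^2\le C\nu\int_\tau\Bigl(1+\frac{t^2}{|\xi|^2}\Bigr)|v|^2 .\tag{4.7}$$
Outside $G$ the weight is bounded. On each ellipsoid $G_0$, the three-dimensional Hardy inequality gives
$$\nu\int_{G_0}\frac{|v|^2}{|\xi|^2}\le C\nu\int_{G_0}(|\nabla v|^2+|v|^2)\le C\|v\|_{G_0}^2 .\tag{4.8}$$

*The largest eigenvalue.* As in the fictitious space analysis of [10], equip the product of the local spaces with the squared norm $\sum_j\|w_j\|_{\Omega_j}^2$, and let $\mathcal R(w_j)_j=\sum_jR_j^TD_jw_j$. Since $A$ and $B_j$ represent the global and local norms, $T=\mathcal R\mathcal R^*$.

On an element, $\mathcal R(w_j)_j=\sum_j(\chi_{j,\tau}w_j+e_{w_j})$, with at most four terms, and
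$$\Bigl\|\sum_j\chi_{j,\tau}w_j\Bigr\|_\tau^2\le\sigma_\tau\sum_j\|w_j\|_\tau^2 .$$
For small $h$, we have $\sigma_\tau\le1/2$ on the elements meeting $G$. Sum separately over these elements and over the others. By (4.7) and (4.8),
$$\|\mathcal R\|\le\max\bigl\{2^{-1/2}+C(t+\sqrt\nu),\ 1+C\sqrt\nu\bigr\}.$$
Fix $t$ so small that $2^{-1/2}+Ct\le1$. Then $\|T\|\le1+C\sqrt\nu$.

*The smallest eigenvalue.* Every right inverse $\mathcal G$ of $\mathcal R$ gives $\mu(T)\ge\|\mathcal G\|^{-2}$. Two right inverses are
$$\mathcal G_0v=(R_jv)_j,\qquad\mathcal G_1v=(D_jR_jS^{-1}v)_j .$$
We have $\|\mathcal G_0\|^2\le4$. Lemma 4.2 with $g=1/\sigma$ gives
$$\|S^{-1}\|\le(\tfrac14+t^2)^{-1}+C\sqrt\nu\le4-8t^2+C\sqrt\nu .$$
Together with (4.7) and (4.8), this also gives $\|\mathcal G_1\|\le C$. The inner product of $\mathcal G_0v$ and $\mathcal G_1v$ equals $\sum_j(v,E_jS^{-1}v)_F=(v,S^{-1}v)_F$. For $0<\theta\le1/2$, the right inverse $\mathcal G=(1-\theta)\mathcal G_0+\theta\mathcal G_1$ therefore satisfies
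$$\begin{aligned}\|\mathcal G\|^2&\le4(1-\theta)^2+2\theta(1-\theta)(4-8t^2+C\sqrt\nu)+C\theta^2\\&\le4-8\theta t^2+C\theta^2+C\sqrt\nu .\end{aligned}$$
Fix $\theta$ with $C\theta\le4t^2$. Then $\|T\|/\mu(T)\le4-4\theta t^2+C\sqrt\nu$, which is less than $4$ for a sufficiently small fixed $\nu$. The GMRES bound follows because $T$ is $F$-self-adjoint and positive definite. ∎

We do not determine the best constant for algebraic partitions of unity in three dimensions. Under the hypotheses of Theorem 4.8, it lies in $[3,4)$.

### 4.4 Summary of the constants

The table lists the sharp barriers for Lipschitz partitions of unity. The last column is the smallest $k$ with $\gamma_k(\kappa_*)\le10^{-6}$. All rows after the first refer to full-dimensional decompositions.

| Decomposition | $\kappa_*$ | Factor $q$ | $k$ |
|---|---|---|---|
| Strips ($m=2$, $s=1$) | $2$ | $3-2\sqrt2$ | 9 |
| $d=2$, $s=1$ | $3$ | $2-\sqrt3$ | 12 |
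| $d=3$, $s=1$ | $4$ | $1/3$ | 14 |
| $d=2$, best with $\Lambda_1=4$ | $3/2$ | $5-2\sqrt6$ | 7 |
| $d=3$, best with $\Lambda_1=5$ | $2$ | $3-2\sqrt2$ | 9 |
| $d=3$, best with $\Lambda_1=6$ | $4/3$ | $7-4\sqrt3$ | 6 |
| Best with $\Lambda_1\ge2d+1$ | $1$ | $0$ | 1 |

For the usual overlapping boxes in three dimensions, $\Lambda_0=27$ and $\Lambda_1=8$. The limiting bound of [1] is then $\mu(T)\ge1/27$. A tensor-product partition of unity has $\sigma_-=1/8$. The construction of Theorem 3.1 reaches $1/4$ on the same boxes. By Theorem 4.4, no Lipschitz partition of unity, transmission condition or coarse correction of rank $o(n)$ does better as $h\to0$.

The published experiments on strips are consistent with the first row. In [2, Table 5], the smallest eigenvalue is $0.50$ for every tested overlap and both partitions of unity. In [1, Table 4], with two strips and small viscosity, SORAS takes 8 iterations while ORAS takes 3. These tests use overlaps of a few elements and do not use worst-case residuals, so the comparison is only indicative.

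Finally, the barrier depends on the normalization $\sum_j\chi_j=1$ in the definition of SORAS. If one abandons it and uses the weights $\chi_j/\sqrt\sigma$, whose squares sum to one as in the IMS localization formula, the proof of Theorem 4.7 gives $\|T-I\|\le C\vartheta$ in the coercive Robin case.
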